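# Jamming in Fixed-Rate Fast Fading Systems with Causal Power Sensing: How Far the Minimax Solution Can Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the outage game between a fixed-rate transmitter and a Gaussian-noise jammer on a fast fading channel, under average power constraints. Amariucai and Wei proposed their minimax solution as the model for a jammer that senses the transmitted power. In that solution the jammer knows the power of a whole frame in advance. We keep their outage model and order of play, but let the jammer sense the power only causally, without error or delay. Let $S$ and $S_c$ be the success probabilities that the transmitter can guarantee in the two games. We show that $S_c>S$ whenever $S>0$. As the transmitter's power decreases to the threshold where both vanish, $S_c/S$ tends to an explicit constant in $(1,3/2]$. With channel state information (CSI) at the receiver only, $S_c\le\frac32S$ for all parameters, and $\frac32$ is best possible. With CSI available to all parties, no constant factor holds uniformly over fading laws and rates. In that case $S_c\le S(16+\log(1/S))$, and a sequence of low-rate channels with $S\to0$ has $S_c\ge(\frac12-o(1))S\log(1/S)$. Finally, for non-constant fading, public CSI feedback strictly increases the outage probability against the causal jammer, both just above the threshold and at high power. This never happens in the minimax solution.

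**Keywords:** Fast fading channels, fixed rate, reactive jamming, causality, zero-sum game, outage probability, power control.

## I. Introduction.

A jammer that listens to the channel can save its power for the moments when it does the most harm. For a jammer that does not listen, Hughes and Narayan [2] solved the fixed-rate problem under average power constraints by extending a game of Bell and Cover [3]. For fast fading, the mutual information game was solved in [4], and capacities under various assumptions on channel knowledge were found in [5].

The work closest to ours is that of Amariucai and Wei [1], who solved the outage game on a fast fading channel. In their minimax solution the transmitter plays first and uses an ON/OFF strategy over frames (codeword spans). The jammer then attacks as many active frames as it can afford. They argue that this is the appropriate model for a jammer that senses the transmitter's power, and that it is in any case a lower bound on performance.

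However, the minimax jammer knows at the start of a frame how much power the whole frame will carry. A sensing jammer knows only what has been sent so far. The transmitter can exploit this by stopping some frames early, at random, and giving the saved power to those that continue. We ask how far this, or any other power control strategy, can improve on the minimax solution.

Causal adversaries have been studied in other models. Li et al. [6] characterize capacity under per-codeword power constraints when the jammer knows the code and sees the symbols, and they find that non-uniform power can help. Decoy traffic is used against reactive jammers in slotted networks [7]. In the Lotto game of [8], a scout reveals either the opponent's entire allocation or nothing. We know of no earlier result that improves the minimax value of [1] against a power-sensing jammer, or that determines the size of the possible improvement.

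Write $S$ for the minimax success probability and $S_c$ for its causal counterpart. Our contributions are the following.

- Whenever $S>0$, a single "double or stop" coin toss inside the frame gives $S_c>S$ (Theorem 1).
- We find the exact asymptotics of $S_c$ near the power threshold and at high power. In both regimes, causality has the effect of multiplying the noise power by an explicit constant $\kappa\in[2/3,1)$ (Theorem 2).
- In those two regimes, public CSI feedback strictly hurts the transmitter unless the fading is constant (Corollary 1). This reverses the slight benefit found in [1].
- With CSI at the receiver only, $S_c\le\frac32S$ always holds, and the constant is sharp (Theorem 3).
- With CSI available to all parties, the largest improvement over all fading laws and rates is a factor of order $\log(1/S)$ (Theorems 4 and 5).

Several ideas have precedents. Escalating against an opponent who has already paid is the mechanism of the dollar auction [9]. Random quitting thresholds are standard in online algorithms [10]. Theorem 4 has the form of the prophet inequality of Hill and Kertz [11], although we do not use their result. CSI feedback is also known to be harmful in a secrecy problem with a jamming and eavesdropping adversary [12].

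All our statements concern the outage model of [1]. The jammer sends Gaussian noise, and a frame succeeds when its mutual information exceeds the rate. The transmitter receives no information about the jammer's actions. We prove no new coding theorem.

The paper is arranged as follows. Section II formulates the game and proves strict improvement. Section III derives the exact asymptotics. Sections IV and V treat all power levels, without and with CSI feedback. Section VI concludes, and the longer proofs are in the appendices.

## II. Jamming Game with Average Power Constraints: Causal Sensing.

The rate $R$, the noise power $N$, and the budgets $\mathcal P$ and $\mathcal J$ are positive. Logarithms are natural. The fading gain satisfies $h>0$ almost surely and $\mathbf E_h\log(1+h)<\infty$. Define $\mu$ and $w$ by

$$\mathbf E_h\log(1+\mu h)=R,\qquad w(h)=\frac{\mu h}{1+\mu h}.\tag{1}$$

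A *profile* is a non-negative measurable function of $h$ when CSI is available to all parties. It is a non-negative constant when CSI is available to the receiver only. Transmitter and jammer profiles $p,j$ support the rate

$$C(p,j)=\mathbf E_h\log\Big(1+\frac{hp}{N+j}\Big).\tag{2}$$

A frame occupies the time interval $[0,1]$. A *path* is a jointly measurable family of profiles $p_t$ with finite energy $\|p\|=\int_0^1\mathbf E_hp_t\,dt$. The frame *succeeds* if

$$\int_0^1C(p_t,j_t)\,dt>R,\tag{3}$$

and is in outage otherwise. As in Problem 2 of [1], ties go to the jammer.

The transmitter first chooses the law of a random path with $\mathbf E\|p\|\le\mathcal P$. Knowing this law, the jammer chooses a measurable, privately randomized map $p\mapsto j$ with $\mathbf E\|j\|\le\mathcal J$. The map must be *causal*: for fixed private randomness, paths that agree on $[0,t)$ receive responses that agree on $[0,t)$. In particular, $j_t$ may depend on $p_t$. We denote by $S_c$ the supremum over the transmitter of the infimum over the jammer of the success probability.

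The jamming power required in [1] against a frame of power $P$ is

$$J_M(P)=\sup_{\mathbf E_hp\le P}\ \inf\{\mathbf E_hj: C(p,j)\le R\}.\tag{4}$$

The minimax success probability of [1, Section III-B] is

$$S=\sup_{P\ge\mathcal P}\Big[\frac{\mathcal P}{P}-\frac{\mathcal J}{J_M(P)}\Big]_+,\tag{5}$$

with $\mathcal J/0=\infty$. We use (4) and (5) in both CSI scenarios.

### A. Power Allocation within a Frame

Let $a=w/\mathbf E_hw$ when CSI is available to all parties, and $a=1$ otherwise. In both cases $a$ is a profile of mean one, and every profile $u$ satisfies

$$\mathbf E_h[wu]=\mathbf E_h[w]\,\mathbf E_h[au].\tag{6}$$

The next two propositions collect the facts about time-invariant play that we need. They are proved in Appendix A.

**Proposition 1.** For $P>0$ and $k\ge1$,

$$kJ_M(P)\le J_M(kP)\le kJ_M(P)+(k-1)N,\tag{7}$$

$$P/\mu-N\le J_M(P)\le\mathbf E_h[Pa/\mu-N]_+\le P/\mu.\tag{8}$$

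In particular, $J_M$ is continuous and non-decreasing, and $S>0$ if and only if $\mathcal P>\mu\mathcal J$. With CSI at the receiver only, $J_M(P)=[P/\mu-N]_+$.

With CSI available to all parties, we use the saddle points of [4] and [1] in the following parametrization. For a pair $\lambda,b>0$, let

$$s=\min\Big\{b,\Big[\frac\lambda N-\frac1h\Big]_+\Big\},\quad x=\max\Big\{N,\frac{\lambda h}{1+bh}\Big\},\quad p=sx,\quad j=x-N.\tag{9}$$

Put $\rho=\mathbf E_h\log(1+hs)$, $P=\mathbf E_hp$ and $J=\mathbf E_hj$.

**Proposition 2.** Let CSI be available to all parties.

(a) We have $bJ\le P$ and $P/\lambda=\mathbf E_h[hs/(1+hs)]$. For all profiles $p',j'$ and all $Q\in(0,1]$,

$$C(p',j)\le\rho+(\mathbf E_hp'-P)/\lambda,\tag{10}$$

$$\mathbf E_h\log\Big(1+\frac{hp}{QN+j'}\Big)\ge\rho-\frac{b(\mathbf E_hj'-J)-(1-Q)N\,\mathbf E_hs}{\lambda}.\tag{11}$$

(b) If $\rho\le R$, then $J_M(P)\le J$. Equality holds if $\rho=R$.

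(c) For every $y>0$ and $b_0\ge\mu$ there is a pair with $P=y$, $\mu\le b\le b_0$ and $\rho\le R$, such that $b=b_0$ or $\rho=R$. It can be chosen measurably in $y$.

With CSI at the receiver only and $P>\mu N$, inequality (11) holds with $p=P$, $s=b=\mu$, $\rho=R$, $J=J_M(P)$ and $\lambda=P/\mathbf E_hw$.

### B. Power Allocation between Frames

All our transmitter strategies have one form. Take a path $\pi$ with $\|\pi\|\ge\mathcal P$. Take a non-increasing, right-continuous function $Q$ on $[0,1]$, bounded away from zero on $[0,1)$, with $Q(0)=1$ and $Q(1)=0$. The transmitter is active in a frame with probability $\mathcal P/\|\pi\|$. If active, it draws a time $T$ with $\Pr(T>t)=Q(t)$, sends $\pi_t/Q(t)$ for $t<T$, and is silent afterwards. Its average power is $\mathcal P$. Define

$$\Gamma(\tau)=\inf_{\tilde j}\Big\{\int_0^\tau\mathbf E_h\tilde j_t\,dt:\ \int_0^\tau\mathbf E_h\log\Big(1+\frac{h\pi_t}{Q(t)N+\tilde j_t}\Big)dt\le R\Big\},\tag{12}$$

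where $\tilde j$ ranges over paths.

**Proposition 3.** If $J_c>0$ satisfies

$$Q(\tau)+\Gamma(\tau)/J_c\ge1\qquad\text{for all }\tau\in[0,1],\tag{13}$$

then $S_c\ge\mathcal P/\|\pi\|-\mathcal J/J_c$.

*Proof.* Fix the jammer's private randomness, and let $j$ be its response to the path that is not stopped. Let $\tau$ be the last time in $[0,1]$ at which the information accumulated along this path is at most $R$. By causality, the jammer plays $j_t$ in an active frame for all $t<T$.

An active frame therefore succeeds exactly when $T>\tau$, which has probability $Q(\tau)$. The jammer's mean energy in an active frame is at least $\int_0^\tau Q(t)\mathbf E_hj_t\,dt$. This is at least $\Gamma(\tau)$, because $\tilde j_t=Q(t)j_t$ is feasible in (12). Average (13) over the jammer's randomness and multiply by $\mathcal P/\|\pi\|$. ∎

Formula (12) shows the source of the gain: random stopping replaces the noise $N$ by $Q(t)N$, and the jammer must supply the difference. Condition (13) limits how early the transmitter may stop. If it stops too often, the jammer profits by jamming lightly and waiting for the stop.

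Our converses rely on the following proposition.

**Proposition 4.** Suppose that for every $\beta>0$ some causal jammer satisfies

$$\Pr(\text{success}\mid p)+\beta\,\mathbf E[\|j\|\mid p]\le\alpha(\beta)\|p\|\qquad\text{for every path }p.\tag{14}$$

Then $S_c\le\sup_{\beta>0}\big[\min\{1,\alpha(\beta)\mathcal P\}-\beta\mathcal J\big]_+$.

*Proof.* Fix the transmitter's law. Let $F(z)$ be the infimum of the success probability over causal jammers of average power at most $z$. The function $F$ is non-increasing, and it is convex because jammers can be mixed. Hence there is $\beta\ge0$ with $F(\mathcal J)+\beta\mathcal J\le F(z)+\beta z$ for all $z\ge0$.

If $\beta=0$, then $F(\mathcal J)\le F(\mathcal P/\mu)=0$, since $j=p/\mu$ always causes outage. If $\beta>0$, taking $z=0$ gives $F(\mathcal J)+\beta\mathcal J\le1$. Averaging (14) gives $F(\mathcal J)+\beta\mathcal J\le\alpha(\beta)\mathcal P$. ∎

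The same argument applies to a jammer that sees the whole path in advance. By Jensen's inequality, a profile that jams the time average of $p$ also jams $p$. Choose $K$ with $J_M(K)=1/\beta$ and jam exactly the paths with $\|p\|<K$. By (7), this gives $\alpha=1/K$, and the resulting bound is (5). Thus time variation alone gains nothing, and every improvement below is due to causality.

**Theorem 1.** In both CSI scenarios, $S_c=S=0$ if $\mathcal P\le\mu\mathcal J$, and $S_c>S>0$ if $\mathcal P>\mu\mathcal J$.

*Proof.* In the first case the jammer can afford $j=p/\mu$. In the second case $S>0$, so by continuity the supremum in (5) is attained at some $P$ with $J_M(P)>0$.

With CSI available to all parties, apply Proposition 2(c) with $y=P$ and $b_0>P/J_M(P)$. The alternative $b=b_0$ would give $J_M(P)\le J\le P/b_0$, which is false. Hence $\rho=R$. In both scenarios we thus have a profile $p$ of mean $P$ satisfying (11) with $\rho=R$ and $J=J_M(P)$.

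Let $\pi_t=p$. Let $Q=1$ on $[0,1-\delta)$ and $Q=1/2$ on $[1-\delta,1)$. In words, at time $1-\delta$ a fair coin decides whether the power is doubled or switched off. Integrating (11) gives

$$\Gamma(\tau)\ge\tau J-\frac{\lambda R}{b}(1-\tau)+\frac{N\mathbf E_hs}{b}\int_0^\tau(1-Q(t))\,dt.$$

For small $\delta>0$ we get $\Gamma(\tau)\ge3J/4$ on $[1-\delta,1]$, and also $\Gamma(1)>J$. So (13) holds with $J_c=\min\{3J/2,\Gamma(1)\}>J$, and Proposition 3 gives $S_c>S$. ∎

## III. Both CSI Scenarios. Jamming Game near the Threshold and at High Power.

Define

$$c(r)=\inf\Big\{\mathbf E_h[am]:\ \mathbf E_h\log\Big(1+\frac{\mu h}{m}\Big)\le r\Big\},\qquad f(\tau)=\tau\,c(R/\tau),\qquad\kappa=1-\int_0^1f(\tau)\,d\tau,\tag{15}$$

where $m$ ranges over positive profiles and $f(0)=0$.

The function $c$ is finite, convex and non-increasing on $(0,\infty)$. Convexity in $m$ and (6) give

$$\mathbf E_h\log(1+\mu h/m)\ge R-\mathbf E_h[w]\,(\mathbf E_h[am]-1),\tag{16}$$

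so $c(R)=1$. By concavity of the logarithm, the constant $m=\tau$ is feasible for $c(R/\tau)$. Thus $f$ is continuous and non-decreasing, with $f(\tau)\le\tau^2$ and $f(1)=1$. It follows that $2/3\le\kappa<1$.

**Theorem 2.** Fix the CSI scenario, the fading law, $R$, $N$ and $\mathcal J$. As $\mathcal P\downarrow\mu\mathcal J$,

$$S\sim\frac{(\mathcal P-\mu\mathcal J)^2}{4\mu^2N\mathcal J},\qquad S_c\sim\frac{(\mathcal P-\mu\mathcal J)^2}{4\mu^2\kappa N\mathcal J}.\tag{17}$$

As $\mathcal P\to\infty$,

$$1-S=\frac{\mu\mathcal J}{\mathcal P-\mu N+o(1)},\qquad1-S_c=\frac{\mu\mathcal J}{\mathcal P-\mu\kappa N+o(1)}.\tag{18}$$

In this section, Section IV and Appendix B, we measure transmitter powers in units of $\mu N$ and jamming powers in units of $N$. With $g=\mu h$, the rate becomes $\mathbf E_h\log(1+gp/(1+j))$. The budgets become $A=\mathcal P/(\mu N)$ and $B=\mathcal J/N$.

### A. Power Allocation within a Frame

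**Proposition 5.** For every $K\ge\max\{A,2\}$,

$$S_c\ge\frac AK-\frac{B}{K-\kappa-1/K}.$$

*Proof.* Take $\pi_t=Ka$, and $Q(t)=\min\{1,1-f(t)+1/K\}$ for $t<1$. Let $\tilde j$ be feasible in (12), and let $m$ be the average of $(Q(t)+\tilde j_t)/(Ka)$ over $[0,\tau]$. By Jensen's inequality, $m$ is feasible for $c(R/\tau)$. Hence

$$\Gamma(\tau)\ge Kf(\tau)-\int_0^\tau Q(t)\,dt.$$

Put $J_c=K-\int_0^1Q\,dt\ge K-\kappa-1/K$. Then (13) holds at $\tau=1$, and it is trivial where $Q(\tau)=1$. Elsewhere $Kf(\tau)>1$, and

$$\Gamma(\tau)/J_c\ge(Kf(\tau)-1)/K=1-Q(\tau).$$

Proposition 3 applies. ∎

The matching jammer usually blocks the entire frame. With small probability it instead draws a deadline, and spends only enough to delay decoding until then. Appendix B gives the construction and proves the following.

**Proposition 6.** For every $k\in(0,\kappa)$ there is $K_0>1$ such that, for all $K\ge K_0$, some causal jammer satisfies

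$$K\Pr(\text{success}\mid p)+\mathbf E[\|j\|\mid p]\le(1-k/K)\|p\|\qquad\text{for every path }p.\tag{19}$$

### B. Power Allocation between Frames

For $k>0$, let

$$\Psi_k=\sup_{K\ge A,\ K>k}\Big[\frac AK-\frac B{K-k}\Big]_+.\tag{20}$$

*Proof of Theorem 2.* For $A>B$, the maximizer in (20) is $\max\{A,\ k\sqrt A/(\sqrt A-\sqrt B)\}$. It tends to infinity both as $A\downarrow B$ and as $A\to\infty$. In the first regime, eventually $\Psi_k=(\sqrt A-\sqrt B)^2/k$. In the second, eventually $\Psi_k=1-B/(A-k)$.

For each $k>\kappa$, Proposition 5 therefore gives $S_c\ge\Psi_k$ eventually, in both regimes.

Now let $0<k<\kappa$ and $\beta_0=1/(K_0-k)$. For $\beta=1/(K-k)\le\beta_0$, inequality (19) gives (14) with $\alpha=1/K$. These values of $\beta$ contribute at most $\Psi_k$ to the bound in Proposition 4, because any $K<A$ contributes no more than $K=A$.

For $\beta>\beta_0$, multiplying (19) at $K_0$ by $\beta$ gives (14) with $\alpha=\beta(1-k/K_0)$. These values contribute nothing when $A$ is close to $B$. For every $A$ they contribute at most $[1-\beta_0B]_+$, whereas $\Psi_k\to1$ as $A\to\infty$. So $S_c\le\Psi_k$ eventually, in both regimes. Letting $k\to\kappa$ proves the claims about $S_c$.

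For $S$, inequality (8) gives $S\ge\Psi_1$ and $J_M(K)\le K-\mathbf E_h\min\{Ka,1\}$. Given $0<k<1$, there is thus $K_1>1$ with $J_M(K)\le K-k$ for $K\ge K_1$. For $K<K_1$, (7) gives $J_M(K)\le K(1-k/K_1)$. Such $K$ contribute nothing to (5) when $A$ is close to $B$, and they are excluded when $A>K_1$. Hence $\Psi_1\le S\le\Psi_k$ eventually. Let $k\to1$. ∎

### C. The Effect of CSI Feedback

Write $\mu(r)$ for the solution of (1) at rate $r$. With CSI at the receiver only, (15) reads

$$\kappa=1-\int_0^1\frac{\tau\,\mu(R)}{\mu(R/\tau)}\,d\tau.\tag{21}$$

For example, constant $h$ and $R=\log2$ give $\kappa=1-\int_0^1\tau(2^{1/\tau}-1)^{-1}d\tau\approx0.72$. Near the threshold, the success probability then exceeds the minimax value by about 39%.

By (8), making CSI available to all parties never decreases $S$. The causal game behaves differently.

**Corollary 1.** Fix $R$, $N$, $\mathcal J$ and a fading law that is not almost surely constant. Then $S_c$ is strictly smaller with CSI available to all parties than with CSI at the receiver only, for all $\mathcal P>\mu\mathcal J$ sufficiently close to $\mu\mathcal J$ and for all sufficiently large $\mathcal P$.

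*Proof.* By Theorem 2, it suffices to show that CSI strictly decreases $c(r)$ for each $r>R$. Without CSI, the optimum is the constant $m=\mu(R)/\mu(r)<1$. With CSI, this constant is still feasible and has the same cost.

The bounded functions $a=w/\mathbf E_hw$ and $v=g/(m(m+g))$ are linearly independent, since $(m+g)/(1+g)$ is not constant. Hence some $\xi$ in their span has $\mathbf E_h[a\xi]<0<\mathbf E_h[v\xi]$. For small $\varepsilon>0$, the profile $m+\varepsilon\xi$ has both a smaller rate and a smaller cost in (15). ∎

The reason is that the transmitter's profile is matched to the rate $R$. A jammer that only delays decoding until time $\tau$ works at the rate $R/\tau$, and CSI lets it exploit the mismatch.

## IV. CSI Available to Receiver Only. Jamming Game at Arbitrary Power Levels.

**Theorem 3.** Let CSI be available to the receiver only. For all parameters, $S_c$ is at most the minimax value (5) computed with noise power $2N/3$. In particular,

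$$S_c\le\tfrac32S.$$

The constant is best possible for every fading law with $\mathbf E_hh<\infty$: for such a law, $\lim_{R\to0}\lim_{\mathcal P\downarrow\mu\mathcal J}S_c/S=3/2$.

### A. Power Allocation within a Frame

For $K>1$, define

$$\frac1{\Lambda(K)}=\int_0^1\frac{dr}{K-(1+r^2)/2}.$$

The function $\Lambda$ increases continuously from $0$ to $\infty$ on $(1,\infty)$. A harmonic mean is at most the arithmetic mean, so $\Lambda(K)\le K-2/3$.

**Proposition 7.** With CSI at the receiver only, for every $K>1$ some causal jammer satisfies (14) with $\beta=1/\Lambda(K)$ and $\alpha=1/K$.

*Proof.* Let $m(r)=\Lambda(K)/(K-(1+r^2)/2)$ on $[0,1]$, and $m(r)=m(1)$ for $r>1$. Then $\int_0^1m\,dr=1$. The jammer solves, causally,

$$x_t=\max\{1,m(r_t)p_t\},\qquad\dot r_t=\frac{p_t}{x_t}=\min\Big\{p_t,\frac1{m(r_t)}\Big\},\qquad r_0=0.$$

The right-hand side is Lipschitz in $r_t$, so there is a unique absolutely continuous solution. Since $m(r_t)\dot r_t\le1$, we have $\int_0^{r_t}m\,dr\le t$, and hence $r_1\le1$.

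The jammer draws $W$ with density $1/K$ on $(0,1)$ and an atom of mass $1-1/K$ at $1$. It plays $j_t=W(x_t-1)$ while $r_t\le W$, and is silent afterwards.

If $r_1\le W$, then $1+j_t\ge Wx_t$ throughout the frame. Thus $\int_0^1p_t/(1+j_t)\,dt\le r_1/W\le1$, and by Jensen's inequality the frame is in outage. Consequently

$$\Pr(\text{success}\mid p)\le\Pr(W<r_1)=r_1/K.$$

Next, $x_t-1=m(r_t)(p_t-\dot r_t)$, and for $r\in[0,1]$,

$$\mathbf E[W;\,W\ge r]=1-\frac{1+r^2}{2K}=\frac{\Lambda(K)}{K\,m(r)}.$$

Therefore $\mathbf E[\|j\|\mid p]=\Lambda(K)(\|p\|-r_1)/K$. Dividing by $\Lambda(K)$ and adding the success probability proves (14). ∎

### B. Power Allocation between Frames

*Proof of Theorem 3.* Propositions 4 and 7 give

$$S_c\le\sup_{K>1}\Big[\min\Big\{1,\frac AK\Big\}-\frac B{K-2/3}\Big]_+\le\Psi_{2/3}.$$

By Proposition 1, $\Psi_k$ is the minimax value with noise power $kN$. Substituting $K=2K'/3$ in (20) gives $\Psi_{2/3}\le\frac32\Psi_1=\frac32S$.

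If $\mathbf E_hh<\infty$, then $\mu(r)\sim r/\mathbf E_hh$ as $r\to0$. The integrand in (21) then tends to $\tau^2$, and by dominated convergence $\kappa\to2/3$. Sharpness follows from (17). ∎

## V. CSI Available to All Parties. Jamming Game at Arbitrary Power Levels.

With CSI, an escalating transmitter also starts to use weak fading states that it would otherwise ignore. Each doubling of its power can then bring a further gain. We show that these gains total at most a logarithmic factor, and that such a factor can occur.

**Theorem 4.** Let CSI be available to all parties. For all parameters with $S>0$,

$$S_c\le S\Big(16+\log\frac1S\Big).$$

**Theorem 5.** There is a sequence of games with CSI available to all parties for which $R\to0$, $0<S\to0$, and

$$S_c\ge\Big(\frac12-o(1)\Big)S\log\frac1S.$$

Each game has its own fading law, with a bounded density supported on a compact subset of $(0,\infty)$.

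### A. Power Allocation within a Frame

For Theorem 4, divide transmitter powers by $\mathcal P$, divide jamming and noise powers by $\mathcal J$, and multiply $h$ by $\mathcal P/\mathcal J$. Both budgets then equal one, and $S>0$ means $\mu<1$. We may assume $S(16+\log(1/S))<1$, since otherwise there is nothing to prove. In particular $S<1/4$.

The next proposition, proved in Appendix C, describes a jammer that overestimates the transmitted power by a factor $m$ but follows it only up to a level $Y$.

**Proposition 8.** Under these assumptions there are a constant $G_0>0$ and a measurable family of jamming profiles $j_y$, $0\le y\le1/(4S)$, with

$$\mathbf E_hj_y\le\frac y{1-S\max\{y,1\}}\tag{22}$$

and the following property. Let $m>1$ and $1\le Y\le1/(4S)$. For a profile $p$ of finite mean, put $z=m\mathbf E_hp$ and $y=\min\{z,Y\}$. Then

$$C(p,j_y)-R\le\frac{G_0}m\Big[\frac{z-y}{Y(1-\sqrt{SY})^2}-(m-1)\Big].\tag{23}$$

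### B. Power Allocation between Frames

*Proof of Theorem 4.* For $F\ge0$, let

$$Y(F)=\min\Big\{1+\frac{(1-S)F}S,\ \frac1{4S}\Big\},\qquad I=\int_0^1\frac{dF}{Y(F)\big(1-\sqrt{SY(F)}\big)^2}.$$

The substitution $u=S+(1-S)F$ gives

$$I=\frac S{1-S}\Big[\int_S^{1/4}\frac{du}{u(1-\sqrt u)^2}+12\Big]\le\frac S{1-S}\Big(\log\frac1S+14\Big).\tag{24}$$

Here we used the antiderivative $2\log\frac{\sqrt u}{1-\sqrt u}+\frac2{1-\sqrt u}$.

Given $\beta>0$, set $m=1+I/\beta$. The jammer computes

$$z_t=m\mathbf E_hp_t,\qquad y_t=\min\{z_t,Y(F_t)\},\qquad\dot F_t=\beta(z_t-y_t),\qquad F_0=0.$$

This equation has a unique solution, since $Y$ is Lipschitz and $z$ is integrable. The jammer draws $W$ uniformly from $[0,1]$. It plays $j_{y_t}$ while $F_t\le W$, and is silent afterwards.

If $F_1\le W$, integrating (23) and changing variables gives

$$\int_0^1C(p_t,j_{y_t})\,dt-R\le\frac{G_0}m\Big[\frac I\beta-(m-1)\Big]=0.$$

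Hence $\Pr(\text{success}\mid p)\le F_1=\beta\int_0^1(z_t-y_t)\,dt$.

The jammer is active at time $t$ with probability $[1-F_t]_+$. Also $1-SY(F)\ge(1-S)(1-F)$. By (22), its mean power at time $t$ is at most $y_t/(1-S)$. Thus (14) holds with

$$\alpha=\frac{\beta m}{1-S}=\frac{\beta+I}{1-S}.$$

Put $v=\min\{1,\alpha\}$. Then $\beta\ge(1-S)v-I$, so $v-\beta\le S+I$. Proposition 4 gives $S_c\le S+I$. Finally, (24) and $S(15+\log(1/S))<1$ imply $I\le S(15+\log(1/S))$. ∎

### C. An Example

*Proof of Theorem 5.* Let $v>0$ be small. Let $\nu$ be the measure with density $2/v$ on $[v/2,v]$ and density $2v$ on $[v,1/v]$. Put $Z=\int u\,d\nu(u)$, and let $U$ have the law $u\,d\nu(u)/Z$. Take

$$h=\delta/U,\qquad R=\delta,\qquad N=1,\qquad\mathcal P=1+v^2,\qquad\mathcal J=1/Z,$$

where $\delta\in(0,v)$ is chosen below.

*The minimax value.* Let the jammer play $1+j=\max\{1,P/U\}$. Since $\log(1+z)\le z$, every profile $p$ then has $C(p,j)\le\delta\,\mathbf E_hp/P$. Hence

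$$ZJ_M(P)\le\int[P-u]_+\,d\nu(u)\le P+vP^2,$$

and (5) gives $S\le v+v^2$.

*The causal value.* Let $\eta=v\log(1/v)$. For $t<1$, set

$$Q(t)=\min\{1,2(1-t)+\eta\},\qquad y_t=1/Q(t),\qquad H_t=\nu([0,y_t])=1+2v(y_t-v),$$

$$\pi_t=\frac{\mathcal PZ}{UH_t}\mathbf 1\{U\le y_t\}.$$

Then $1\le y_t\le1/v$ and $\mathbf E_h\pi_t=\mathcal P$.

The logarithm in (12) has the form $\log(1+\delta z)$, where $z$ is bounded by a constant depending only on $v$. Choose $\delta$ so small that $\log(1+\delta z)\ge\delta z/\mathcal P$ on that range. Every feasible $\tilde j$ then satisfies

$$\int_0^\tau\mathbf E_h\Big[\frac{Z\,\mathbf 1\{U\le y_t\}}{U^2H_t\,(Q(t)+\tilde j_t)}\Big]dt\le1.$$

By the Cauchy–Schwarz inequality,

$$\int_0^\tau\mathbf E_h[Q(t)+\tilde j_t;\ U\le y_t]\,dt\ge\frac1Z\Big(\int_0^\tau\sqrt{H_t}\,dt\Big)^2.$$

Let $L(\tau)=v\int_0^\tau y_t\,dt$. As $v\to0$,

$$L(1)=\frac v2\Big(1+\eta+\log\frac1\eta\Big)=\Big(\frac12+o(1)\Big)\eta.$$

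We have $Z\Pr(U\le y_t)\le v+vy_t^2$ and $\sqrt{H_t}\ge1+vy_t-v^2-v^2y_t^2/2$. Moreover $v^2\int_0^1y_t^2\,dt\le v^2(1+1/(2\eta))=O(v)$. So there is an absolute constant $c_0$ such that, for all $\tau$,

$$Z\Gamma(\tau)\ge(\tau+L(\tau))^2-L(\tau)-c_0v\ge\tau^2+(2\tau-1)L(\tau)-c_0v.$$

Define $J_c$ by $ZJ_c=1+L(1)-c_0v$. Then (13) holds at $\tau=1$ and wherever $Q(\tau)=1$. For the remaining $\tau$ we have $\tau>1/2$. Using $\tau^2\ge2\tau-1$, we get, for small $v$,

$$\frac{\Gamma(\tau)}{J_c}\ge\frac{[2\tau-1-c_0v]_+}{1+L(1)}\ge2\tau-1-c_0v-L(1)\ge2\tau-1-\eta=1-Q(\tau).$$

Proposition 3 now yields

$$S_c\ge1-\frac1{1+L(1)-c_0v}=\Big(\frac12-o(1)\Big)v\log\frac1v.$$

By Theorem 1, $S>0$. Since $S\le v+v^2$ and $x\log(1/x)$ is increasing near zero, the theorem follows. ∎

## VI. Conclusions

Against a jammer that senses power causally, the minimax solution of [1] can be strictly improved whenever its success probability is positive. Near the threshold and at high power, the best improvement equals that of reducing the noise from $N$ to $\kappa N$. It is attained asymptotically by a rising power schedule with a random stop. Without CSI feedback, the largest possible improvement factor is exactly $3/2$. With public CSI feedback it is of order $\log(1/S)$ over all channels, although for each fixed non-constant fading law the feedback is harmful in both asymptotic regimes.

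Two questions remain open. We have not found the exact value of $S_c$ at intermediate powers. We have also located the optimal coefficient of $S\log(1/S)$ only between $1/2$ and $1$.

## Appendix A. Power Allocation within a Frame: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* If $j$ causes outage against $kp$, then $j/k$ causes outage against $p$. If $j$ causes outage against $p$, then $k(N+j)-N$ causes outage against $kp$. This proves (7).

For the lower bound in (8), take $p=Pa$ and apply (16) to $m=\mu(N+j)/(Pa)$. If $C(p,j)\le R$, then $\mathbf E_h[am]\ge1$, that is, $N+\mathbf E_hj\ge P/\mu$.

For the upper bound, take $N+j=\max\{N,Pa/\mu\}$. By concavity and (6), every $p$ with $\mathbf E_hp\le P$ satisfies

$$C(p,j)\le R+\mathbf E_h\Big[w\Big(\frac p{Pa}-1\Big)\Big]\le R.$$

The remaining assertions follow from (5), (7) and (8). ∎

*Proof of Proposition 2.* (a) By (9), $s=b$ wherever $j>0$, which gives $bJ\le P$. Also

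$$\frac h{x(1+hs)}\le\frac1\lambda,\quad\text{with equality wherever }s>0.$$

This gives the formula for $P/\lambda$. The left-hand side is the derivative of the concave function $p'\mapsto\log(1+hp'/x)$ at $p'=p$, and (10) follows.

The convex function $x'\mapsto\log(1+hp/x')$ has derivative $-s/\lambda$ at $x'=x$. Since

$$s(QN+j'-x)\le b(j'-j)-(1-Q)Ns,$$

we obtain (11). With CSI at the receiver only, use instead the tangent to $x'\mapsto\mathbf E_h\log(1+hP/x')$ at $x'=P/\mu$. Its slope is $-\mu\mathbf E_h[w]/P$.

(b) The inequality follows from (10). The equality follows from (11) with $Q=1$.

(c) By dominated convergence, $P$ and $\rho$ are continuous in $(\lambda,b)$. For fixed $b$, the quantity $P=\lambda\mathbf E_h[hs/(1+hs)]$ runs from $0$ to $\infty$ and is strictly increasing in $\lambda$ wherever it is positive. So $P=y$ determines $\lambda$ continuously in $(y,b)$. At $b=\mu$ we have $s\le\mu$, and hence $\rho\le R$. Choose the largest $b\in[\mu,b_0]$ with $\rho\le R$. By continuity, $b=b_0$ or $\rho=R$. This choice is upper semicontinuous in $y$, and therefore measurable. ∎

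## Appendix B. The Asymptotic Converse: Proof of Proposition 6

We say that the jammer *matches with ratio* $m$ when it plays $1+j=\max\{1,mp\}$. Then

$$\frac p{1+j}=\min\{p,1/m\},\qquad j=mp-\min\{mp,1\}.\tag{25}$$

All ratios below are profiles, so the construction is valid in both CSI scenarios.

*Choice of constants.* For an integer $n\ge2$, put $\theta=1-1/n$, $\ell=\theta(n-1)/n$, and $\tau_i=i/n$ for $i=2,\dots,n$. Choose bounded positive profiles $m_i$ with

$$\tau_i\,\mathbf E_h\log(1+g/m_i)<R,\qquad\tau_i\,\mathbf E_h[am_i]\le f(\tau_i)+1/n.$$

They are obtained from near-minimizers in (15) by adding a small constant and truncating at a large one. Since $f$ is continuous and $k<\kappa$, we can fix $n$ so large that

$$\ell-k-\frac\theta n\sum_{i=2}^n\tau_i\,\mathbf E_h[am_i]>0.\tag{26}$$

Fix a constant $M$ such that, for every $i$,

$$\tau_i\,\mathbf E_h\log(1+g/m_i)+\mathbf E_h\log(1+g/M)\le R.\tag{27}$$

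Fix $w_0>0$ with $\Pr(w<w_0)\le1/(2n)$, and put $d=w_0/(4n)$. None of these constants depends on $K$ or on the path.

Define $m_0(t,h)$ by

$$\Big(1-\frac\ell K\Big)m_0(t,h)+\frac\theta{nK}\sum_{i:\tau_i>t}m_i(h)=1-\frac kK.\tag{28}$$

Uniformly in $(t,h)$, we have $m_0=1+\xi/K+O(K^{-2})$, where $\xi=\ell-k-\frac\theta n\sum_{\tau_i>t}m_i$. By (6) and (26), $\int_0^1\mathbf E_h[w\xi]\,dt>0$. The second derivative of $m\mapsto\log(1+g/m)$ is bounded near $m=1$, uniformly in $g$. Hence, for large $K$,

$$\int_0^1\mathbf E_h\log(1+g/m_0)\,dt=R-\frac1K\int_0^1\mathbf E_h[w\xi]\,dt+O(K^{-2})<R.\tag{29}$$

*The strategy.* The jammer monitors $D(t)=\int_0^t\mathbf E_h[1-p_{t'}]_+\,dt'$, which measures how much the transmitter has fallen short of unit power. Let $T$ be the first time at which $D=1/n$, or $T=1$ if there is no such time. Then $T\ge1/n$. The jammer draws one of the following types.

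- Type $0$ has probability $1-\ell/K$. It matches with ratio $m_0$ before $T$, and with ratio $e^{-d}$ afterwards.
- Each type $i\in\{2,\dots,n\}$ has probability $\theta/(nK)$. It matches with ratio $m_i$ before $\min\{\tau_i,T\}$, is silent on $[\tau_i,T)$, and matches with ratio $M$ after $T$.

*Success probability.* Type $0$ always causes outage. If $T=1$, this follows from (25) and (29). Suppose that $T<1$. Before $T$, concavity gives

$$\log(1+g\min\{p,1/m_0\})\le\log(1+g)-w[1-p]_++O(1/K),$$

uniformly in $t$, $h$ and $p$. Since $D(T)=1/n$, the choice of $w_0$ gives

$$\int_0^T\mathbf E_h\big[w[1-p_t]_+\big]dt\ge\frac{w_0}{2n}=2d.$$

After $T$ the rate is at most $R+d$. The total information is therefore at most $R-d+O(1/K)$, which is below $R$ for large $K$.

By (27), type $i$ causes outage whenever $\tau_i\ge T$. At most $nT-1$ of the indices $i\ge2$ have $\tau_i<T$. Consequently

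$$K\Pr(\text{success}\mid p)\le\theta\,(T-1/n).\tag{30}$$

*Energy.* For large $K$ we have $(1-\ell/K)\min\{m_0,1\}\ge\theta$. By (25) and (28), the mean jamming energy before $T$ is at most

$$\Big(1-\frac kK\Big)\int_0^T\mathbf E_hp_t\,dt-\theta\int_0^T\mathbf E_h\min\{p_t,1\}\,dt.$$

The last integral equals $T-D(T)\ge T-1/n$. After $T$, the mean matching ratio is at most $e^{-d}+\ell M/K$, which is below $1-k/K$ for large $K$. Therefore

$$\mathbf E[\|j\|\mid p]\le(1-k/K)\|p\|-\theta\,(T-1/n).$$

Adding (30) gives (19). ∎

## Appendix C. CSI Available to All Parties: Proof of Proposition 8

For each $y\in(0,1/S)$, take the pair $(\lambda,b)$ of Proposition 2(c) with $b_0=1$. Let $j_y$ be its jamming profile, and put $j_0=0$.

*Energy.* If $b=1$, then $J\le y$. Otherwise $\rho=R$ and $J=J_M(y)$. For $y\ge1$, (5) gives $1/y-1/J_M(y)\le S$, so $J_M(y)\le y/(1-Sy)$. For $y<1$, (7) gives $J_M(y)\le yJ_M(1)\le y/(1-S)$. This proves (22) for all $y<1/S$.

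*Rate.* Write $u=\log(1+hs)$ and $G=y/\lambda=\mathbf E_h[1-e^{-u}]$. Since $\mu<1$, continuity in $\lambda$ provides a reference pair $(\lambda_0,1)$ with rate exactly $R$. Denote its quantities by $s_0$, $u_0$ and $G_0$. Then $0<G_0\le R$.

**Lemma 1.** We have $G_0-(R-\rho)\le G\le G_0/b$.

*Proof.* The function $1-e^{-u}$ is increasing and 1-Lipschitz on $[0,\infty)$. So if $s\le s_0$ almost surely, then $0\le G_0-G\le R-\rho$, and we are done. This covers the case $\lambda\le\lambda_0$. It also covers the case $b=1$, $\lambda>\lambda_0$, because there $s\ge s_0$ and $\rho\le R$ force $s=s_0$ almost surely.

It remains to treat $b<1$, $\lambda>\lambda_0$ and $\rho=R$. On the set $\mathscr H=\{s_0>b\}$ we have $s=b<s_0$, and elsewhere $s\ge s_0$. The set $\mathscr H$ is an upper interval of values of $h$, and $e^{-u}$ is non-increasing in $h$. Hence some constant $k$ satisfies $(e^{-u}-k)(u-u_0)\ge0$ everywhere. By convexity,

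$$G-G_0=\mathbf E_h[e^{-u_0}-e^{-u}]\ge\mathbf E_h[e^{-u}(u-u_0)]\ge k\,\mathbf E_h[u-u_0]=0.$$

For the upper bound, $G-G_0\le\mathbf E_h[u-u_0]_+=\mathbf E_h[u_0-u]_+$. On $\mathscr H$ we have $b<s_0\le1$, so

$$u_0-u\le\frac{h(s_0-b)}{1+hb}\le\Big(\frac1b-1\Big)\frac{hb}{1+hb}\le\Big(\frac1b-1\Big)(1-e^{-u_0}).$$

Thus $G-G_0\le(1/b-1)G_0$. ∎

**Lemma 2.** If $1\le y\le1/(4S)$, then $b\ge(1-\sqrt{Sy})^2$.

*Proof.* We may assume $b<1$, so that $\rho=R$. Let primes denote the pair chosen at the level $y'=\sqrt{y/S}$, which lies in $(y,1/S)$. The profile $sx'$ has rate exactly $R$ against $j'$, and $\rho'\le R$. Applying (10) to the primed pair gives

$$y'\le\mathbf E_h[sx']=N\mathbf E_hs+\mathbf E_h[sj']\le y+bJ'.$$

By (22), $J'\le y'/(1-Sy')$. Hence $b\ge(1-y/y')(1-Sy')=(1-\sqrt{Sy})^2$. ∎

We now prove (23). If $y=0$, then $C(p,j_0)=0$, and (23) follows from $G_0\le R$. If $y>0$, inequality (10) gives

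$$C(p,j_y)-R\le-(R-\rho)-G\Big(1-\frac1m\Big)+\frac Gm\cdot\frac{z-y}y.$$

By Lemma 1, the first two terms sum to at most $-G_0(1-1/m)$. The last term vanishes unless $y=Y$. In that case Lemmas 1 and 2 give $G\le G_0/(1-\sqrt{SY})^2$. ∎
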